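# The smallest groundwater models whose simplifications can be overcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mathews and Vial showed that a simplified linear model can reproduce the predictive posterior of a high fidelity model exactly, provided its prior is changed and it has about as many parameters as there are data and predictions. They left nonlinear simulators open. This paper settles the nonlinear question, up to constant factors, for steady confined groundwater flow. The reference model is an arbitrarily heterogeneous three-dimensional aquifer with $k$ wells and $s\le k$ pumping scenarios, giving $m=ks$ heads. The smallest numerical model that can always be compensated through its prior has size of order $m\log(2k/s)$ if its connectivity is unrestricted, $m\sqrt{k/s}$ if it is a rectangular grid, and $k^2$ if it has a fixed number of layers greater than one. For one or two scenarios a single layer suffices, and the size is then of order $k^3$. With at least three scenarios and five wells, a single layer can fail at every size. The constructions are exact for all priors and all noise levels. The lower bounds apply to any model that does not rule out outcomes which the reference model considers possible.

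## 1 Introduction

How much detail a groundwater model needs has been disputed for a long time [2, 3]. Mathews and Vial [1] gave the dispute a precise form. They regard a simplified model as useful if, after a suitable change of prior, it reproduces or conservatively approximates the predictive uncertainty of a reference model. For linear Gaussian problems they proved that a rank condition is enough, so that $m$ outputs call for at most $m$ parameters. Nonlinear simulators head their list of open problems.

Rank is a local property, whereas heads depend nonlinearly on conductivity. A compensated nonlinear model must reach every pattern of heads that the aquifer might produce, including patterns caused by conduits of unknown connectivity. It is not evident which grids can do this, or how large they must be.

### 1.1 Related Work

The effect of simplification on groundwater predictions has mostly been analyzed after linearization [1, 4]. Another approach adds a statistical discrepancy term to the simulator [5]. Here the simulator and the likelihood are left alone, and only the prior changes.

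Steady Darcy flow is equivalent to electrical conduction. Any resistor network reduces to a complete graph on its terminals, and three-dimensional media can imitate networks [6, 7]. Planar networks with all terminals on the outer boundary are well understood [8, 9] and serve as reduced models in impedance tomography [10]. Milton and Seppecher [6] note the lack of a corresponding description for general planar networks, which is the case relevant to interior wells. Li and Schild [11] compress a given network approximately, with a topology that depends on that network. The present problem asks for exact reproduction on one graph, fixed in advance.

Several ideas are borrowed.

- The planar simplification in Appendix F is the loop removal of Bouchitté, Mattei, Milton and Seppecher [12] for cable webs, applied in the plane of head values.
- Counting switch settings goes back to Shannon [13], and trees of concentrators to Leiserson [14].
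- The link between neighborly polytopes and unique nonnegative solutions appears in Donoho and Tanner [15].
- The cubic lower bound rests on a routing theorem of Klawe and Leighton [16]. The matching construction uses drawing techniques from [17, 18].

Standard routing accommodates a graph with $m$ edges in a network of size $O(m\log m)$, or in a volume $O(m^{3/2})$ [19, 20]. Both bounds are too large when $s$ is comparable to $k$, and sharp replacements are proved below.

### 1.2 Approach and Contributions

Compensation is first reduced to a question about the range of the simplified simulator (Section 3). Certain head patterns are then shown to force particular connections inside any model that produces them, which gives lower bounds (Section 4). Matching models are built by replacing each aquifer with an equivalent sparse network and routing that network through a fixed grid (Section 5). Section 6 discusses the scope of the result. Appendix A gives an example, and the remaining appendices contain the proofs.

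## 2 Problem Definition

Let $\Omega\subset\mathbb R^3$ be a bounded connected smooth domain. Let $\Gamma_0,\dots,\Gamma_k$ be disjoint closed parts of $\partial\Omega$, each with nonempty relative interior. These are the *terminals*: $\Gamma_0$ is a fixed head boundary and the others are well screens. No water crosses the rest of $\partial\Omega$.

The conductivity $K$ is any measurable, bounded, uniformly positive symmetric tensor field. For $y\in\mathbb R^{k+1}$,

$$\min\Big\{\int_\Omega \nabla u\cdot K\nabla u:\ u=y_i\text{ on }\Gamma_i\Big\}=\sum_{i<j}c_{ij}(y_i-y_j)^2. \tag{1}$$

The coefficients $c_{ij}=c_{ji}$ are nonnegative, because truncating $u$ does not increase its energy. The form vanishes only on constants. Thus $c$ is a connected weighted graph on the terminals, called the *response graph*.

A *design* is a matrix $Q\in\mathbb R^{k\times s}$. Its row $q_i$ lists the injection rates of well $i$ in $s$ scenarios, with extraction counted as negative. The corresponding heads $h_i\in\mathbb R^s$ are the unique solution of

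$$h_0=0,\qquad \sum_{j\ne i}c_{ij}(h_i-h_j)=q_i\quad(1\le i\le k). \tag{2}$$

They form a matrix $H=H(c)$ with $m=ks$ entries.

The data $d$ are any selection of these entries, observed with independent Gaussian errors of positive variance. The prediction is the whole noise-free matrix $H$. Calibrating on a historical scenario and predicting a future one is the case $s=2$.

The reference prior is any probability law for $K$. It is called *rich* if $K$ is scalar and $\log K$ has full support in $C(\overline\Omega)$. Lognormal fields with Matérn covariance are rich.

### 2.1 Simplifications

The simplified models considered are finite volume models with two-point fluxes.

**Definition 1 (Simplified Model).** A *model* is a finite connected graph of *cells* and *links*, with a distinct cell for each terminal. Its *size* is its number of links. A *setting* $v$ gives each link a conductance in $[0,\infty]$, in such a way that nonzero links join every well to the boundary. The value $0$ closes a link and the value $\infty$ merges its ends. Conservation of mass then determines the well heads $\hat H(v)$.

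A *rectangular grid* is a product of three paths. A model has *$\ell$ layers* if its cells can be assigned to the vertices of a planar graph, at most $\ell$ to each, so that linked cells go to equal or adjacent vertices. A single-layer model is therefore a planar graph, with its terminals placed anywhere.

**Definition 2 (Compensable and Non-excluding Models).** Fix a design and a reference prior. A model is *compensable* if some prior on its settings gives $\hat p(H\mid d)=p(H\mid d)$ for every $d$. It is *non-excluding* if, for some prior on its settings and some $d$, its posterior gives positive probability to every open set of positive reference posterior probability.

The second requirement is much weaker than the first. It is also implied by the decision theoretic conservativeness proposed in [1, Section 7], applied to losses that indicate a failure event. The question is:

> *How small can a model be, if a change of prior is to make its predictive uncertainty correct?*

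### 2.2 Main Result

Write $A\lesssim B$ for $A\le CB$. Constants are absolute, except that they may depend on $\ell$ for layered models.

**Theorem (Size of a Compensable Model).** *Let $1\le s\le k$ and $m=ks$, and let $N$ be given by the table.*

| Class of models | $N$ |
|---|---|
| Unrestricted connectivity | $m\log(2k/s)$ |
| Rectangular grids | $m\sqrt{k/s}$ |
| $\ell$ layers, with $\ell\ge2$ fixed | $k^2$ |
| One layer, with $s\le2$ | $k^3$ |

1. *Each class contains a model of size $\lesssim N$, depending only on $k$ and $s$, that is compensable for every design and every reference prior.*
2. *For each class there is a design for which, under every rich prior, every non-excluding model in the class has size $\gtrsim N$.*
3. *If $k\le4$, one single-layer model is compensable for all designs and priors. If $s\ge3$ and $k\ge5$, there is a design for which no single-layer model is non-excluding under any rich prior.*

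## 3 Optimal Inference and Prediction

The following replaces the rank condition of the linear theory. Call a model *complete* for $Q$ if, for every connected weighted graph $c$ on the terminals, some setting satisfies $\hat H(v)=H(c)$.

**Proposition 1 (Range Criterion).**

1. *A complete model is compensable for every reference prior.*
2. *If a model is non-excluding for one rich prior, then every $H(c)$ is a limit of its outputs.*
3. *In part 1, suppose the law of $H$ has a density on the linear span of all the $H(c)$. Then the compensating prior can be chosen with all conductances finite and positive.*

The proof is in Appendix B. Part 3 shows that closed and merged links are only a convenience when the heads have a density.

One notion from graph theory is needed. Let $P$ be a graph, some of whose vertices are terminals. It is a *rooted minor* of a model if its vertices can be represented by disjoint connected sets of cells, called *branch sets*, such that adjacent vertices have linked sets and the set of each terminal contains its cell.

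Suppose such a $P$ is connected, contains all terminals and carries conductances. Merge each branch set, use one link for each edge of $P$, and close the other links. The resulting setting has the same well heads as $P$.

## 4 Overconfidence of Small Models

### 4.1 Connections Forced by the Ranking of Heads

Call a design *$t$-mixed* if some linear combination of its columns has at least $2t$ entries in $(5,6)$, $t$ entries in $(-10,-9)$, and $6t$ entries in $(-1,-\tfrac12)$.

Designs with $t=\lfloor k/9\rfloor$ exist for every $s$, and mixed designs are not exceptional. Suppose $s\ge2$ and the extraction rates are independent and uniform on an interval. A multiple of the difference of two columns then gives $t\gtrsim k$, with probability tending to one as $k\to\infty$.

**Proposition 2 (Forced Paths).** *Suppose the design is $t$-mixed and a model is non-excluding for a rich prior. Then there are $2t$ wells such that every pairing of them is realized by cell-disjoint paths in the model. Consequently the size is $\gtrsim t\log t$ in general, $\gtrsim t^{3/2}$ for a rectangular grid, $\gtrsim t^2$ for $\ell$ layers, and $\gtrsim t^3$ for one layer.*

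The proof is in Appendix C. It uses only the order of the heads in the combined scenario. A model that is too small therefore cannot even reproduce every possible ranking of the wells.

### 4.2 Connections Forced by Many Scenarios

Call a connected weighted graph $c$ *rigid* for $Q$ if its heads $h_0,\dots,h_k$ are distinct and $c$ is the only nonnegative solution of (2) with those heads.

**Proposition 3 (Forced Graphs).** *Consider models that are non-excluding for a rich prior.*

1. *If $c$ is rigid for $Q$, every triangle-free induced subgraph of $c$ is a rooted minor of the model.*
2. *For $s\ge6$ and $q_i=(i,i^2,\dots,i^s)$, the size is $\gtrsim m\log(2k/s)$. There is an absolute constant $C_0$ such that, if also $C_0\le s\le k/C_0$, a rectangular grid has size $\gtrsim m\sqrt{k/s}$.*
3. *For $s\ge3$ and $k\ge5$, there is a design for which the model cannot be planar.*

The proof is in Appendix D.

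### 4.3 Summary

These propositions give part 2 of the theorem and the negative half of part 3. Proposition 2 covers the layered classes, and the other classes when $s$ is bounded. Proposition 3 covers the remaining cases. For grids with $s>k/C_0$, its unrestricted bound is already of order $k^2$, as required. For bounded $k$ the size bounds are trivial.

## 5 Overcoming Model Simplifications

### 5.1 Models with More Than One Layer

Once the heads are fixed, equation (2) is linear in $c$. Each aquifer can therefore be replaced by a network with at most $2m$ edges. The edges differ from one aquifer to another, and the model must accommodate all the possibilities.

**Proposition 4 (Universal Models).** *There are models, each complete for every $k\times s$ design, of the following kinds: a graph of size $\lesssim m\log(2k/s)$, a cubic grid of size $\lesssim m\sqrt{k/s}$, and a two-layer rectangular grid of size $\lesssim k^2$.*

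The proof is in Appendix E.

### 5.2 Single-Layer Models

Two conduits cannot cross in a single layer without meeting. With two scenarios this does no harm. Plot each point of a conduit at its pair of heads. Where two conduits cross in this plot, their heads agree in both scenarios, so joining them changes nothing. With three scenarios the plot is three-dimensional, and the conduits can miss each other.

**Proposition 5 (Universal Single-Layer Model).** *There is a single-layer rectangular grid with $O(k)$ columns and $O(k^2)$ rows that is complete for every design with $s\le2$. If $k\le4$, it is complete for every design.*

The proof is in Appendix F.

### 5.3 Summary

Propositions 1, 4 and 5 give the remaining parts of the theorem. To draw from the compensating prior, draw a reference aquifer, compute its heads, find a sparse network with those heads, and route it through the fixed model. Any connected nonnegative solution of (2) can serve as the starting network. Each draw thus needs the $s$ reference simulations and no derivatives.

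## 6 Discussion and Conclusions

Exact compensation survives the nonlinearity of Darcy flow, with a model size independent of the roughness of the aquifer and the precision of the data. However, the number of outputs no longer determines that size. With one calibration scenario and one prediction scenario, the linear count is $2k$. The nonlinear sizes are of order $k\log k$, $k^{3/2}$, $k^2$ and $k^3$ in the four classes.

The excess is due entirely to uncertain connectivity, since any one aquifer needs only $O(m)$ links. The theorem also separates two kinds of structural error. With two layers, refinement eventually makes compensation possible. With one layer and three scenarios, it may never do so.

The result has the following limits.

- **Bounded contrast.** The lower bounds use strongly heterogeneous aquifers, which a rich prior may regard as unlikely. Smaller models may suffice for a narrow prior. The second moment notion of conservativeness in [1] is also not covered by these bounds.
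- **Form of the prior.** The compensating prior is a mixture over connectivity patterns and is generally not Gaussian. The constructions also choose which cells represent the wells.
- **Planar reference models.** Suppose the reference aquifer is itself planar and $s\ge3$. Whether one finite single-layer model is always compensable is not decided here.

## Appendix A. Example: Three Pumping Tests

A single layer can fail for a very ordinary design. Pump wells $1,2,3$ one at a time, and add seven unpumped observation wells. The vectors $h_0=0,h_1,h_2,h_3$ form a tetrahedron. Let $u_0,\dots,u_3$ be the barycentric coordinates of the head vector at a point. By superposition, $u_a$ is the head field equal to $1$ at terminal $a$ and $0$ at the other three.

Name the observation wells $z$ and $x_{ab}$, for $0\le a<b\le3$, and consider the event

$$u_a(x_{ab}),\,u_b(x_{ab})\ge0.45\ \text{ for all }a<b,\qquad u_a(z)\ge0.2\ \text{ for all }a. \tag{3}$$

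Join $x_{ab}$ to $a$ and $b$, and join $z$ to all four terminals, with equal conductances. This gives the values $1/2$ and $1/4$. By Appendix B, the event has positive probability under every rich prior.

No single-layer model satisfies (3). Suppose one did, and let $\{a,b,e,f\}=\{0,1,2,3\}$. The field $u_a-4(u_e+u_f)$ is positive at $x_{ab}$, and $a$ is the only one of the four terminals where it is positive. By the maximum principle, a path on which it stays positive joins $x_{ab}$ to $a$. On this path $u_e+u_f<1/5$.

The same argument applies to $b$. Hence there is a path $P_{ab}$ from $a$ to $b$ on which $u_e+u_f<1/5$. The maximum principle also gives a path $P_a$ from $z$ to $a$ on which $u_a\ge1/5$.

Now $P_{ab}$ is disjoint from $P_{ef}$, $P_e$ and $P_f$. These ten paths map $K_5$ continuously into the plane so that edges without a common vertex have disjoint images. Van Kampen's theorem [21] states that no such map exists.

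## Appendix B. Proof of Proposition 1

**Part 1.** By measurable selection, choose a setting $v(H)$ with $\hat H(v(H))=H$ for almost every reference output. Use the law of $v(H)$ as the prior. The joint law of $(d,H)$ is then the same in both models, and so are the posteriors.

**Part 2.** The likelihood is positive, so prior and posterior have the same null sets. It suffices to show that a rich prior charges every neighborhood of $H(c)$.

For each edge $ij$ of $c$, choose a tube in $\Omega$ that meets $\partial\Omega$ only in two end discs, inside $\Gamma_i$ and $\Gamma_j$. In three dimensions the tubes can have disjoint closures. Give each tube the constant conductivity that makes its own conductance $c_{ij}$, and give the rest of $\Omega$ conductivity $\varepsilon$.

Restricting the integral to the tubes shows that the minimum in (1) is at least $\sum c_{ij}(y_i-y_j)^2$. For the reverse bound, take Lipschitz near-minimizers on the tubes that are constant near the ends. They extend to an admissible Lipschitz function on $\Omega$, whose energy outside the tubes is $O(\varepsilon)$. The response graph therefore tends to $c$ as $\varepsilon\to0$.

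For fixed $\varepsilon$, approximate $\log K$ boundedly and almost everywhere by continuous functions. The minima in (1) converge. Finally, the response graph depends continuously on $\log K\in C(\overline\Omega)$, so full support gives the claim.

**Part 3.** Without changing the well heads, we may assume that the merged links form a forest and that the nonzero links connect all cells. To arrange this, attach each unused component by one merged link and close redundant merged links.

There are finitely many such patterns of closed and merged links. By Sard's theorem, almost every $H$ is a regular value, for each pattern, of the map from the remaining conductances to the heads.

By Kirchhoff's formula, the heads are rational functions of those conductances, the conductances of the closed links, and the resistances of the merged links. The denominator is a spanning tree polynomial. It is nonzero at the given setting, since the merged forest extends to a spanning tree of nonzero links. Make the zero conductances and zero resistances slightly positive. The implicit function theorem then restores $H$ by adjusting the remaining conductances. ∎

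## Appendix C. Proof of Proposition 2

**A ranking that forces a pairing.** Work with the combined scenario, so that rates and heads are scalars. Fix any pairing of $2t$ chosen wells with rates in $(5,6)$.

Build a list of wells, keeping a running total of their rates. For each pair $a,a'$, append $a$, then $a'$, then an unused well $b$ with rate in $(-10,-9)$. Then append unused wells with rates in $(-1,-\frac12)$ as long as the total exceeds $1$.

The total before each pair lies in $[0,1]$, and the total just after $b$ lies in $(0,4)$. At most six further wells are needed per pair, and every nonempty initial sum is positive.

Join the listed wells in a path ending at the boundary. Tie the other wells to the boundary with large conductances. The heads then decrease strictly along the list, and exceed those of all unlisted terminals. By Proposition 1, some setting of the model produces the same ranking.

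In that setting, contract the merged links, delete the closed ones, and fix a triple $a,a',b$. The total flow out of the set of cells with head at least $h_b$ is less than $4$. Every link leaving this set carries outward flow.

Let $X$ be the set of cells reachable from $a$ along paths on which the head never increases and stays at least $h_b$. Water can leave $X$ only for cells with head below $h_b$, so the net outflow of $X$ is less than $4$. The only terminals that $X$ can contain are $a,a',b$. If $b\notin X$, the net injection into $X$ would exceed $5$. Hence $b\in X$.

The same holds for $a'$. Thus $a$ and $a'$ are joined through cells with heads in $[h_b,h_a]$. These intervals are disjoint for different pairs, which gives the disjoint paths.

**Unrestricted models.** The union of the paths determines the pairing. A model with $n$ links therefore has $2^n\ge t!$.

**Layered models.** Lipton and Tarjan [22] proved that a vertex-weighted planar graph with $n$ vertices has a set of at most $\sqrt{8n}$ vertices whose removal leaves two non-adjacent parts, each with at most two thirds of the weight. Apply this to the underlying planar graph, weighted by the $2t$ wells. For a model with $n$ cells it removes $O(\ell\sqrt n)$ cells.

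If fewer than $t/3$ cells were removed, each part would contain at least $t/3$ of the wells. Pairing these across the separator would be impossible. Hence $t\lesssim\ell\sqrt n$.

**One layer.** Klawe and Leighton [16] proved that a planar graph in which every pairing of $r$ distinguished vertices is realized by vertex-disjoint paths has $\gtrsim r^3$ vertices. Take $r=2t$.

**Grids.** The following ordering is used here and in Appendix D.

**Lemma 1.** *The cells of a rectangular grid can be ordered so that $O(L^{2/3})$ links leave any $L$ consecutive cells.*

*Proof.* Repeatedly cut the longest side of each box as evenly as possible, and list one half before the other. Each half has between one and two thirds of its parent's volume.

In any resulting box $B$, a side that has ever been cut is at least a third as long as the longest side. Links leave $B$ only through faces perpendicular to such sides, so at most $18|B|^{2/3}$ links leave.

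An interval of length $L$ is the union of the maximal boxes that it contains. Their parents have volume at most $3L$ and lie on two descending chains, along which volumes decrease geometrically. Summing gives the claim. ∎

Take an initial interval containing exactly $t$ of the $2t$ wells, and pair these with the other $t$. For a grid with $n$ cells this gives $t\lesssim n^{2/3}$. ∎

## Appendix D. Proof of Proposition 3

**Part 1.** By Proposition 1 there are settings $v^r$ with heads $H^r\to H(c)$. For large $r$ the terminal heads are distinct, so no two terminals are merged, and $v^r$ has a response graph $c^r$. The identity

$$\sum_{i<j}c^r_{ij}\,|h^r_i-h^r_j|^2=\sum_i q_i\cdot h^r_i$$

shows that $c^r$ is bounded. Rigidity then gives $c^r\to c$.

Pass to a subsequence with $v^r\to v$ coordinatewise in $[0,\infty]$. For prescribed terminal values, the minimum of the discrete energy $\sum_e v_e(\Delta_eu)^2$ is continuous under this limit, with the convention $\infty\cdot0=0$. One inequality follows from lower semicontinuity, since minimizers can be kept within the range of the terminal values. The other follows by using a minimizer for $v$ as a competitor. Thus $v$ has response graph $c$.

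Contract and delete links according to $v$. By the maximum principle, $c_{ij}>0$ exactly when some path joins $i$ to $j$ without meeting another terminal. If the paths for two different edges share an interior vertex, their three or four endpoints are pairwise adjacent in $c$. For a triangle-free induced subgraph the paths are therefore internally disjoint, and they give a rooted minor.

**Part 2: a family of rigid graphs.** Put $\Delta=\lfloor s/6\rfloor$, and let $P$ be a graph on the wells with maximum degree at most $\Delta$. Set $c_{i0}=1$ for every well, $c_{ij}=\varepsilon$ on the edges of $P$, and all other conductances to zero. As $\varepsilon\to0$, we have $h_i\to q_i$.

Fix a well $i$. Let $F$ consist of $0$, $i$ and the neighbors of $i$ in $P$, so that $|F|\le s/2$. The polynomial $\prod_{j\in F}(x-j)^2$ has degree at most $s$ and no constant term. It therefore defines a linear functional that vanishes at $q_j$ for wells $j\in F$ and is positive at every other $q_j$.

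The vectors $q_j$, for $j\in F\setminus\{0\}$, are linearly independent. For small $\varepsilon$, both the independence and the existence of such a functional $\varphi$ persist with $h_j$ in place of $q_j$.

Let $c'\ge0$ solve (2) with the same heads. Applying $\varphi$ to equation $i$ gives $\sum_{j\notin F}c'_{ij}\varphi(h_j)=0$. Hence $c'_{ij}=0$ for $j\notin F$, and independence gives $c'_{ij}=c_{ij}$ for $j\in F$. So $c$ is rigid for small $\varepsilon$.

Now form $\Delta$ left groups and $\Delta$ right groups, each with $b=\lfloor k/(2\Delta)\rfloor\ge3$ wells. Place an arbitrary perfect matching between every left group and every right group. The resulting bipartite graphs have $E=\Delta^2b\asymp m$ edges, and their number is

$$(b!)^{\Delta^2}\ge(b/e)^E,\qquad b\asymp k/s. \tag{4}$$

By part 1, all of them are rooted minors of the model. A rooted minor is determined by marking each link as contracted, kept or deleted. A model with $n$ links thus satisfies $3^n\ge(b!)^{\Delta^2}$, which gives $n\gtrsim m\log(2k/s)$.

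**Part 2: grids.** Suppose the grid has $n=\eta k^{3/2}s^{1/2}$ cells, where we may assume $\eta\le1$. Order them by Lemma 1. Give each cell weight $1/n$, and each well an additional weight $1/k$.

Cutting the cumulative weight at the multiples of $2^{1-t}$ gives nested partitions into $2^t$ intervals, some possibly empty. An interval at level $t$ contains $O(n2^{-t}+1)$ cells and $O(k2^{-t}+1)$ wells. Stop at the level $T$ with $s^2\le2^T<2s^2$.

Given a rooted minor, let $L(I)$ be the set of wells whose branch sets meet the interval $I$ or a neighbor of $I$. Such a branch set either has its well in $I$ or contains an outside neighbor of $I$. Hence, at level $t$,

$$|L(I)|\le a_t:=C\big((n2^{-t})^{2/3}+k2^{-t}+1\big).$$

Each $L(I)$ is a subset of its parent's set. The number of possible systems of sets is therefore at most $4^{\sum_{t\le T}2^ta_t}$. This is $e^{O(m)}$, because

$$\sum_{t\le T}2^ta_t\lesssim n^{2/3}s^{2/3}+k\log(2s)+s^2\lesssim m.$$

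Both ends of each edge of the minor belong to $L(I)$ for some $I$ at level $T$. A given system thus leaves at most

$$2^Ta_T^2\lesssim\theta k^2,\qquad \theta=\eta^{4/3}+s^{-2}+(s/k)^2,$$

candidate edges. The number of rooted minors on the wells with $E$ edges is at most

$$e^{O(m)}\,(C\theta k^2/E)^E\le(C'\theta k/s)^E.$$

Comparison with (4) gives $\theta\gtrsim1$. If $C_0\le s\le k/C_0$ with $C_0$ large enough, this forces $\eta\gtrsim1$.

**Part 3.** First let $k=5$ and $s=3$. Let $c$ be $K_{3,3}$ with unit conductances and parts $\{0,1,2\}$ and $\{3,4,5\}$. Take

$$h_1=(5,5,5),\quad h_2=(8,0,4),\quad h_3=(20,0,0),\quad h_4=(0,20,0),\quad h_5=(0,0,20),$$

and define $Q$ by (2). The affine dependencies among $h_0,\dots,h_5$ are spanned by the two columns of the matrix $G$ whose rows are

$$g_0=(1,1),\quad g_1=(4,-4),\quad g_2=(-5,0),\quad g_3=(1,1),\quad g_4=(-1,1),\quad g_5=(0,1).$$

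Let $c'\ge0$ be another solution of (2). The difference of the Laplacians of $c'$ and $c$ is symmetric and annihilates the constants and the three head vectors. It therefore equals $GSG^{\top}$ for some $S=\left(\begin{smallmatrix}\alpha&\beta\\ \beta&\gamma\end{smallmatrix}\right)$.

For distinct $i,j$ in the same part, $g_iSg_j^{\top}=-c'_{ij}\le0$. The pairs $01,02,12$ give $|\beta|\le\alpha\le\gamma$. The pairs $35,45$ give $\gamma\le-|\beta|$. Thus $S=0$ and $c$ is rigid. By part 1 the model has a $K_{3,3}$ minor, so it is not planar.

For larger $k$ and $s$, add unpumped wells and zero scenarios, and treat the extra wells as ordinary cells. ∎

## Appendix E. Proof of Proposition 4

**Two layers.** In a $(k+1)\times(k+1)\times2$ grid, let the branch set of terminal $i$ be row $i$ of the top layer together with column $i$ of the bottom layer. This exhibits the complete graph on the terminals as a rooted minor, so the grid is complete.

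**A sparse equivalent network.** Fix a connected $c$ and its heads. Reserve half of the conductance on each edge of a spanning tree. The remainder of (2) expresses a vector of $\mathbb R^m$ as a nonnegative combination of vectors indexed by the edges. By Carathéodory's theorem, $m$ of these suffice.

Thus a connected graph $P$ with at most $m+k\le2m$ edges has the same heads. It remains to build models containing every such $P$ as a rooted minor.

**Splitting the edges.** Let $M$ be a power of $8$ with $2m\le M<16m$. Orient the edges of $P$, and repeat some to obtain a list of length $M$.

Consider a list of even length whose edges have $a$ distinct first ends. It can be split into equal halves, each with at most $(a+3)/2$ distinct first ends. To see this, arrange the list on a circle with equal first ends consecutive. The counts for two complementary semicircles sum to at most $a+2$. Their difference changes by at most $2$ under a one-step rotation, and changes sign after half a turn. At some position it is at most $1$ in absolute value.

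Split repeatedly, treating first and second ends alternately. This gives a binary tree whose leaves are single edges. Call the ends of the edges at a node its *labels*. A node at depth $t$ has at most

$$w_t=\big\lceil C\min(k2^{-t/2},\,M2^{-t})\big\rceil$$

labels. The additive constants are absorbed because $2^t\le M<16k^2$. The labels of a child are among those of its parent, and $w_t$ does not depend on $P$.

**Unrestricted connectivity.** For each $w$ there is a directed acyclic graph with $w$ inputs, $w$ outputs and $O(w)$ edges, in which any $r$ inputs are joined to any $r$ outputs by $r$ vertex-disjoint paths, in some order [23]. It is called a superconcentrator.

Give each node at depth $t$ a set of $w_t$ cells, called *ports*. Join these to the ports of each child through a separate superconcentrator. At each leaf, link all pairs of ports. Fix the terminals at ports of the root.

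Starting at the root, carry the labels of each child to distinct ports of that child along disjoint paths. The paths carrying a given label form its branch set, and each edge of $P$ is supplied at a leaf. The size is

$$\lesssim\sum_{t\le\log_2M}2^tw_t\lesssim\sum_{t\le\log_2M}\min(k2^{t/2},M)\lesssim m\log(2k/s).$$

**Cubic grid.** Take three binary steps at a time, giving a tree with eight children per node and depth $T=\log_8M$. Put $p_\tau=\lceil\sqrt{w_{3\tau}}\,\rceil$.

Define integer intervals recursively. The interval $J_T$ is a *core* of $p_T$ integers. For $\tau<T$, the interval $J_\tau$ consists of a copy of $J_{\tau+1}$, a core of $p_\tau$ integers, and another copy of $J_{\tau+1}$. Then

$$|J_0|=\sum_\tau2^\tau p_\tau\lesssim\sum_\tau\min\big(\sqrt k\,2^{\tau/4},\ \sqrt M\,2^{-\tau/2}\big)\lesssim k^{1/2}s^{1/6}.$$

So the grid $J_0^3$ has the required volume. A node at depth $\tau$ corresponds to a product of three copies of $J_\tau$. Its core cube is the product of their cores, and its ports are the $p_\tau^2$ cells on the bottom of that cube.

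For a parent and a child, take the union of their core coordinates on each axis. The product of these three sets, joined by straight segments, is a subdivided $p\times p\times p$ grid with $p=p_\tau+p_{\tau+1}$.

In this grid, any $r$ parent ports can be joined to any $r$ child ports, in some order, by paths using each link at most twice. Indeed, send a unit from each chosen parent port to a uniformly random point, moving first vertically and then along the two horizontal axes in turn. The ports lie in one horizontal plane, so the expected load on each link is at most $1$. Do the same from the child ports and reverse that flow. The sum is a fractional flow between the two sets with load at most $2$, and integrality of network flows gives the paths.

Carry the labels down the tree along these paths. At each leaf, extend one of the two labels to meet the other inside the core cube.

A cell used between depths $\tau$ and $\tau+1$ lies in the parent's cube and has a coordinate in a core of depth $\tau$ or $\tau+1$. It therefore belongs to at most $48$ of the subdivided grids. We obtain one connected set for each terminal, such that each cell lies in $O(1)$ sets and the sets of adjacent terminals meet.

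Finally, replace every cell by a cube of $\lambda^3$ cells. On each shared face, give a separate position, from a fixed list, to each label present on both sides. Inside a cube we need a bounded number of disjoint, connected, pairwise linked sets containing the prescribed face positions. At a root port, the terminal's set must also contain the center.

There are only finitely many such patterns. Each can be drawn with disjoint polygonal trees in a solid cube, so a sufficiently large absolute $\lambda$ accommodates them all. Hence $P$ is a rooted minor of a fixed cubic grid of side $\lambda|J_0|$. ∎

## Appendix F. Proof of Proposition 5

We first find a planar network with at most $10(k+1)$ edges and the prescribed heads. We then place all such networks in one grid.

**Two scenarios.** Regard the heads $h_i$ as points of the plane, and put $q_0=-\sum_{i\ge1}q_i$. Define a *web* to be a connected straight-line plane graph that has every $h_i$ as a vertex and carries positive *tensions* $\sigma_{xy}$ satisfying

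$$\sum_{y\sim x}\sigma_{xy}\frac{x-y}{|x-y|}=\sum_{i:\,h_i=x}q_i\qquad\text{at every vertex }x. \tag{5}$$

With conductances $\sigma_{xy}/|x-y|$, equation (5) is conservation of mass. The positions of the vertices are then the heads of the network.

A web exists. Draw each edge of $c$ as the segment $h_ih_j$ with tension $c_{ij}|h_i-h_j|$. Subdivide at crossings and terminals, and add the tensions of overlapping pieces.

Choose a web with the fewest bounded faces. By (5), a non-terminal vertex of degree two joins collinear edges of equal tension, so suppress all such vertices. Every remaining non-terminal vertex has degree at least three and all its angles below $\pi$, again by (5).

We claim that every bounded face has an angle of at least $\pi$. The argument is the loop removal of [12]. A face $F$ with all angles below $\pi$ is a strictly convex polygon, with sides $e_1,\dots,e_r$. Let $f_i$ be the affine function that vanishes on $e_i$, is positive inside $F$, and has slope equal to the tension of $e_i$. Put $\phi=\min_if_i$ on $F$ and $\phi=0$ outside.

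The regions $\{x\in F:\phi(x)=f_i(x)\}$ are $r$ convex polygons that tile $F$, and the $i$th meets $\partial F$ exactly in $e_i$. Deleting the sides one at a time merges each region with the exterior. The interior creases of $\phi$ therefore form a tree containing all corners of $F$.

Give each crease a tension equal to the size of the jump of $\nabla\phi$ across it. Around any vertex the jumps sum to zero, and each jump is perpendicular to its edge. The creases are concave folds and the sides are convex folds. After rotation by a right angle, this says that the creases contribute to (5) exactly what the sides did.

Replacing the cycle of sides by the tree of creases thus gives a web with one fewer face. This contradiction proves the claim.

Each terminal has at most two angles of at least $\pi$, so there are at most $2(k+1)$ bounded faces. If the web has $V$ vertices and $E$ edges, then $E\le V+2(k+1)$ and $2E\ge3(V-k-1)$. Hence $E\le9(k+1)$. Terminals with equal heads are separated by pendant links of infinite conductance, which adds at most $k$ edges.

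**At most four wells.** For $k\le3$ the response graph is planar. For $k=4$, number the wells so that $g^2=c_{13}c_{24}$ is at most both $c_{12}c_{34}$ and $c_{14}c_{23}$. If $g=0$, the response graph is a proper subgraph of $K_5$ and is planar.

Otherwise choose $x,y>0$ with

$$g/c_{34}\le xy\le c_{12}/g,\qquad g/c_{14}\le y/x\le c_{23}/g,$$

and put $a=(\sqrt{c_{13}}\,x,\ \sqrt{c_{24}}\,y,\ \sqrt{c_{13}}/x,\ \sqrt{c_{24}}/y)$.

A star on the four wells with conductances $a_i\sum_ja_j$ has response $a_ia_j$ between wells $i$ and $j$. This equals $c_{ij}$ for the pairs $13$ and $24$, and is at most $c_{ij}$ for the other four pairs. Supply the differences along the cycle $1234$. Draw the star inside the cycle and the boundary terminal outside it. This planar network has response graph $c$ and at most twelve edges.

**A drawing with the terminals in a fixed order.** Let $P$ be a planar network obtained above. After subdividing each edge at most twice, a planar graph is a subgraph of a Hamiltonian planar graph [17]. Its vertices can then be placed at $1,2,\dots$ on a horizontal line, with each edge above or below the line and no two edges on the same side interleaving.

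Prescribe heights $0,\dots,k$ for the terminals, in order, and distinct greater heights for the other vertices. Let $f$ interpolate these heights linearly. Draw an edge between positions $i<j$ as the graph of

$$f(x)\pm S\,(j-i)\min(x-i,\ j-x),\qquad i\le x\le j,$$

with the sign given by its side. These curves do not cross.

For large $S$, each curve consists of two arcs that are strictly monotone in height, and turns above or below all the prescribed heights. Make the turning points into vertices and perturb their heights to be distinct. The drawing now has at most $w=O(k)$ vertices and at most $w$ edges, all monotone. The terminals are consecutive in height and appear in the order $0,\dots,k$.

**The grid.** Take $3w$ columns and $2w+k+1$ special rows, with $w$ free rows between consecutive special rows. Fix the terminals in the middle third of the central $k+1$ special rows. Assign the other vertices to the adjoining special rows in order of height.

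In the row of a vertex, use the middle third as its branch set. Give each edge passing to its left or right a cell in the left or right third, preserving their order.

The edges between two consecutive vertices have the same left-to-right order at both ends of that strip. Assign distinct middle columns, in order, to those ending at either vertex. It remains to join $r\le w$ cells in the first free row to $r$ cells in the last.

Deleting fewer than $r$ cells leaves a starting column, an ending column and a free row untouched, so it cannot separate the two sets. Menger's theorem gives $r$ disjoint paths, and planarity makes them preserve order.

Thus $P$ is a rooted minor of a fixed grid with $O(k)$ columns and $O(k^2)$ rows. ∎
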